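# How Deep Must a Compositional Relational Machine Be? A Trichotomy for Mode Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Compositional Relational Machine (CRM) is a neural network whose vertices carry relational features, obtained from M-simple features by two composition operators. Srinivasan, Baskar, Dash and Shah showed that these operators reach every feature in a mode language M, but the networks they construct have bounded depth. We ask how much depth is needed. For a single feature we give the exact answer, as a recursion on its core. Below that depth, one pair of oppositely labelled instances is confused by every CRM, whatever its width, weights, activations and output function. We then classify mode languages. The depth needed for all features with $n$ body literals is $O(1)$, or $2\log_2 n+O(1)$, or $\Theta(n)$. These cases occur precisely when the subsumption order on connected features is finite, is infinite with bounded antichains, or has unbounded antichains. The case can be read from the mode-declarations using five obstructions and one numerical invariant. If only linear derivations are allowed, as in the randomised construction of CRMs, the logarithmic case becomes linear.

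## 1 Introduction

Mode-declarations are the usual way of telling an Inductive Logic Programming (ILP) system which clauses it may consider. Srinivasan et al. (2022) use them to specify a neural network as well. The inputs are the M-simple features, and every other vertex is obtained by equating two variables ($\rho_1$) or conjoining two features ($\rho_2$). Their Derivation Lemma shows that every feature can be reached, and their Linear Derivation Lemma shows that simple features can be added one at a time. Neither result concerns depth, which is left as a hyperparameter.

What do the modes tell us about this hyperparameter? Counting literals does not answer the question, for three reasons: (1) a simple feature can be arbitrarily large; (2) a feature may be equivalent to a longer one that is easier to derive; and (3) a network may compute a feature that appears at none of its vertices. Our bounds allow for all three. The contributions are these:

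**(a) Conceptual.** We define the splitting depth of a clause, and show that it gives the exact depth a CRM needs to compute a feature (Theorem 1).

**(b) Classification.** We show that worst-case depth has only three possible growth rates, and determine which one each mode language has (Theorem 2).

**(c) Application.** We show that one extra unary predicate can raise the depth from logarithmic to linear, and that linear derivations can be exponentially deeper than necessary.

Section 2 treats individual features and Section 3 treats mode languages. Section 4 gives applications, Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Relational Features and their Depth

### 2.1 Preliminaries

Fix a finite set M of constrained mode-declarations: each predicate has one mode, each body predicate has an input position, and the head is $p(X)$ for a variable $X$. We assume that M has no mode for equality, so that equalities come only from $\rho_1$. Constant (#) arguments range over finite sets and are absorbed into predicate names. All remaining arguments are variables.

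A *body* is a finite set of well-typed atoms. It is *executable* if it can be ordered so that each input variable is $X$ or an output variable of an earlier atom. We identify a feature-clause with its executable body, and call it a *clause*. An ordered clause is *M-simple* if its dependency-graph has one sink. This means that every atom but the last has an output variable that is an input variable of a later atom.

The operator $\rho_1$ equates two output variables of the same type. We eliminate the equality by identifying them. The operator $\rho_2$ takes the union of two clauses after renaming apart their variables other than $X$, so it is conjunction of features. The *depth* of a derivation from M-simple clauses is the number of edges on a longest path in its derivation graph.

We write $A\to B$ if there is a *homomorphism* from $A$ to $B$: a type-preserving map of variables that fixes $X$ and takes atoms to atoms. An *instance* is any finite set of well-typed facts with a distinguished object. We regard it as a body, with that object named $X$. The feature $f_A$ is 1 on an instance $I$ iff $A\to I$.

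Two clauses define the same feature iff each maps to the other. Every clause retracts onto an equivalent subclause, its *core*, all of whose endomorphisms are automorphisms (Chandra and Merlin, 1977; Hell and Nešetřil, 2004). The core is executable, as is any homomorphic image of a clause: order its atoms by their first preimages.

The *incidence graph* of a body has as nodes its atoms and its variables other than $X$, with one edge for each occurrence of such a variable. The words *connected*, *component* and *tree-shaped* refer to this graph.

By a *CRM* we mean a Simple CRM in the sense of Srinivasan et al. It is a derivation graph with M-simple inputs, in which a vertex $v$ with feature $f_v$ has value $h_v=f_v$ if it is an input, and otherwise
$$h_v=f_v\cdot g_v\Big(\sum_{u} w_{uv}h_u\Big),$$
the sum being over the predecessors of $v$. We allow the prediction to be any function of the values at the output vertices.

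### 2.2 Splitting Depth

**Definition 1 (Cones).** In a body $A$, draw an *arc* from atom $\alpha$ to atom $\beta$ if an output variable of $\alpha$ is an input variable of $\beta$. No ordering is involved. The *cone* of an atom $z$ consists of $z$ and all atoms with a directed path to $z$.

For disjoint $S_1,S_2\subseteq A$, let $\partial(S_1,S_2)$ be the set of variables other than $X$ that occur in both.

**Definition 2 (Splitting Depth).** For $S\subseteq A$, put $\sigma_A(S)=0$ if $S$ is empty or lies in a cone of $A$. Otherwise put
$$\sigma_A(S)=\min\Big(1+|\partial(S_1,S_2)|+\max\{\sigma_A(S_1),\sigma_A(S_2)\}\Big),$$
where the minimum is over partitions of $S$ into non-empty sets $S_1,S_2$.

A cone need not be M-simple, since the arcs may form cycles. Redundant atoms repair this.

**Lemma 1 (Cone Lemma).** *Every cone $Z$ of a clause $A$ is contained in an M-simple clause that maps to $A$ by a homomorphism fixing the variables of $Z$.*

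*Proof.* See Appendix A. ∎

**Lemma 2 (Construction Lemma).** *Let $A$ be a clause and $\emptyset\ne S\subseteq A$. Some clause $F$ derivable in depth at most $\sigma_A(S)$ admits homomorphisms $S\to F\to A$ whose composite is the inclusion.*

*Proof.* If $S$ lies in a cone, use Lemma 1. Otherwise take an optimal partition $S_1,S_2$, obtain $F_1,F_2$ by induction, and apply $\rho_2$. For each $v\in\partial(S_1,S_2)$, apply $\rho_1$ to its two images. Both map back to $v\ne X$, so they are output variables of the same type, and the homomorphism to $A$ survives their identification. ∎

For lower bounds, we replace the infinitely many shallow derivations by finitely many objects.

**Definition 3 (Assemblies).** An assembly over $A$ is a body with a homomorphism to $A$, called its projection. A *0-assembly* is the empty body or a copy of a cone, with the evident projection. A *$(d+1)$-assembly* is one of the following:

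- a $d$-assembly;
- the union of two $d$-assemblies, renamed apart except for $X$;
- a $d$-assembly in which two variables with equal projections have been identified.

Up to renaming there are finitely many $d$-assemblies over $A$. In each of them, only $X$ projects to $X$.

**Lemma 3 (Assembly Lemma).**

*(a) If $F$ is derivable in depth at most $d$, every homomorphism $F\to A$ factors through the projection of a $d$-assembly.*

*(b) If the inclusion of $S\subseteq A$ factors through the projection of a $d$-assembly, then $\sigma_A(S)\le d$.*

*Proof.* (a) Use induction on the derivation. A simple clause maps into the cone of the image of its sink. For $\rho_2$, take the union of the two assemblies. For $\rho_1$, the images of the equated variables have equal projections; identify them if they differ.

(b) We prove a stronger statement. Choose for each atom of $S$ any preimage in a $d$-assembly. For each variable $v\ne X$ of $S$, let $n(v)$ count the variables projecting to $v$ that occur in the chosen atoms. Put $e=\sum_v(n(v)-1)$. We claim that
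$$\sigma_A(S)\le d+e.$$
Part (b) is the case $e=0$.

For $d=0$, the set $S$ is empty or lies in a cone. If the last step is an identification, undo it and choose preimages of the chosen atoms. This decreases $d$ by one and increases $e$ by at most one, so induction applies. If the last step is a union, partition $S$ into $S_1,S_2$ according to the side containing the chosen atom, breaking ties arbitrarily. If one part is empty, induction applies directly. Otherwise $e=e_1+e_2+|\partial(S_1,S_2)|$, and
$$\sigma_A(S)\le 1+|\partial(S_1,S_2)|+(d-1)+\max(e_1,e_2)\le d+e.\qquad∎$$

### 2.3 The Depth of a CRM

For a non-empty clause $A$ with core $K$, define
$$\delta(A)=\max\{\sigma_K(S): S\text{ is a component of }K\}.$$

**Theorem 1 (Exact Depth).** *Let $A$ be a non-empty clause with core $K$.*

*(a) The least depth of a derivation of a clause equivalent to $A$ is $\sigma_K(K)$.*

*(b) Some CRM of depth at most $\delta(A)$, with a linear threshold output, computes $f_A$.*

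*(c) If $d<\delta(A)$, there are two instances on which $f_A$ differs, but on which every vertex of every CRM of depth at most $d$ takes equal values.*

*Proof.* (a) Lemma 2, applied to all of $K$, gives the upper bound. Conversely, if $F$ is equivalent to $K$, a composite $K\to F\to K$ is an automorphism. Precomposing with its inverse makes it the identity. Lemma 3 now gives the lower bound.

(b) Apply Lemma 2 to each component of $K$. The conjunction of the resulting features is $f_A$. Place their derivations side by side, with identity activations and incoming weights summing to 1. Since $f_v=1$ forces $f_u=1$ at each predecessor, we have $h_v=f_v$ throughout. Predict 1 iff all outputs are 1.

(c) Let $U$ be the union of one copy of each $d$-assembly over $K$, renamed apart except for $X$. Then $U\to K$. By Lemma 3(a), a clause derivable in depth at most $d$ maps to $K$ iff it maps to $U$. All feature values in the CRM therefore agree on the instances $K$ and $U$, and so do all vertex values.

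Certainly $f_A(K)=1$. Suppose $K\to U$. As in (a), we may assume that the composite $K\to U\to K$ is the identity. Then no variable other than $X$ is sent to $X$, so each component of $K$ lands in a single assembly. Lemma 3(b) gives $\delta(A)\le d$, a contradiction. Hence $f_A(U)=0$. ∎

The depth required by the mode language is therefore
$$D_{\mathrm M}(n)=\max\{\delta(A):1\le |A|\le n\}.$$

## 3 A Classification of Mode Languages

Throughout, constants may depend on M.

### 3.1 The Schema

Call a clause *proper* if $X$ is not an output variable in it. Every other variable of a clause is an output variable. A homomorphism between proper clauses therefore sends only $X$ to $X$, and induces a map of incidence graphs.

A *variant* is a predicate together with a set of input positions to be filled by $X$. Its remaining positions, which are filled by other variables, are *free*.

**Definition 4 (Schema).** The *schema* $\Sigma$ is a bipartite multigraph. Its nodes are the variants occurring in proper clauses and the types of their free positions. Each free position gives an edge, directed from the type to the variant for an input and in the other direction for an output.

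From now on, "predicate" means a variant in $\Sigma$. A predicate is a *mark* if it has one free position, and a *link* if it has more. A link with two free positions is *binary*. A *producer* of a type is a predicate with an output of that type. The incidence graph of a proper clause projects to $\Sigma$, and homomorphisms commute with these projections. Cycles and trees are understood without directions, and two parallel edges form a cycle.

**Remark 1.** We note three facts.

1. Each type in $\Sigma$ has a *production*: a tree-shaped proper clause containing a variable of that type other than $X$. In a proper clause, take the first atom containing such a variable. Give its free positions distinct variables, and inductively attach separate productions to its free inputs.
2. If $\Sigma$ is a forest, every clause is proper. Otherwise some atom has an output of the head type. Cut an executable list at the first such atom, and make that atom's outputs fresh. This gives a proper clause with a variable $Y\ne X$ of the head type. Append a renamed copy of this clause with $Y$ in place of $X$. The result is proper. Tracing inputs backwards from the copy of $Y$ leads to $Y$, which gives a directed cycle in $\Sigma$.
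3. If $\Sigma$ is a forest, a body projecting to $\Sigma$ is executable iff each variable other than $X$ is an output of some atom. Indeed, its arcs form no directed cycle, so its atoms can be sorted topologically.

The next two definitions apply when $\Sigma$ is a forest.

**Definition 5 (Patterns and Overlap).** A *pattern* is a subtree of $\Sigma$ containing all edges of each of its predicates, and a producer of each of its types. We also read it as a clause, with one variable per type. The *overlap* $\omega$ is the largest number of types in a pattern contained in two patterns that are incomparable under inclusion. If there is no such pattern, $\omega=0$.

**Definition 6 (Options).** In a pattern $T$, a predicate $q$ adjacent to a type $a$ is an *option at $a$* unless it is the only producer of $a$ in $T$. Its *branch* $B_q$ is the component of $T-a$ containing $q$. Options are *disjoint* if their branches are. The *trunk* of a set of disjoint options is $T$ with their branches removed. A pair of options is *tight* if they are at the same type and are its only two producers in $T$.

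An option always comes with its type, which the notation suppresses. For each option $q$, the tree $T-B_q$ is a pattern. The trunk of a disjoint pair $p,q$ that is not tight is also a pattern. It lies in the incomparable patterns $T-B_p$ and $T-B_q$, so it has at most $\omega$ types.

**Definition 7 (Obstructions).** M is *obstructed* if

- **O1.** $\Sigma$ has a cycle;

or if $\Sigma$ is a forest and one of the following holds:

- **O2.** $\omega\ge3$.
- **O3.** Some pattern has three options at one type, at least two of them links.
- **O4.** Some pattern has two options at a type $a$, and in their trunk $a$ shares a predicate with each of two other types.
- **O5.** Some pattern has three disjoint options whose trunk has exactly two types.

These conditions are decidable, since $\Sigma$ is finite and can be computed by closing the set of available types under the modes.

### 3.2 The Trichotomy

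Order the connected clauses, up to equivalence, by $\to$. An *antichain* is a set of clauses none of which maps to another.

**Theorem 2 (Trichotomy).** *Every M falls under exactly one row of the following table.*

| Mode-declarations | Order on connected clauses | $D_{\mathrm M}(n)$ |
|---|---|---|
| unobstructed, $\omega\le1$ | finite | $O(1)$ |
| unobstructed, $\omega=2$ | infinite, with antichains of bounded size | $2\log_2n+O(1)$ |
| obstructed | antichains of every finite size | $\Theta(n)$ |

The proof uses four lemmas. The first two deal with the last row.

**Lemma 4 (Antichain Lemma).** *If M is obstructed, there are arbitrarily large antichains of connected proper clauses.*

*Proof.* See Appendix B. ∎

**Lemma 5 (Expander Lemma).** *Suppose there are arbitrarily large antichains of connected proper clauses. For every large even $m$, there is a connected core $K$ with $O(m)$ atoms and $\sigma_K(K)=\Omega(m)$. At least $m$ cones are needed to cover $K$.*

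*Proof.* See Appendix C. ∎

When $\Sigma$ is a forest, a *zigzag* of length $\ell$ consists of $\ell$ atoms of one binary link, on distinct variables $v_0,\dots,v_\ell$ of alternating types. Its $i$th atom contains $v_{i-1}$ and $v_i$. To *attach* a tree at a variable is to add a fresh copy of it, identifying that variable with a variable of the same type in the copy.

**Lemma 6 (Zigzag Lemma).** *Suppose M is unobstructed. Apart from finitely many equivalence classes, every connected clause $A$ is equivalent to a member $Z_\ell$, with $1\le\ell\le|A|$, of one of finitely many sequences. In each sequence:*

- *$\ell$ has fixed parity, and $Z_{\ell+2}\to Z_\ell$;*
- *$Z_\ell$ is a zigzag of length $\ell$ with a tree of bounded size attached at each variable.*

*No sequences are needed if $\omega\le1$.*

*Proof.* See Appendix D. ∎

**Lemma 7 (Halving Lemma).** *Suppose $\Sigma$ is a forest and $\omega=2$. For every $m\ge1$, there is a connected core $K$ with $O(m)$ atoms and $\sigma_K(K)\ge2\log_2m-O(1)$. Covering $K$ requires $\Omega(m)$ cones.*

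*Proof.* Let $O$ be a pattern with two types contained in incomparable patterns $P,Q$. Choose predicates $p\in P\setminus Q$ and $q\in Q\setminus P$. Take a zigzag of length $m$ in the link of $O$. Attach $P$ at its first variable, $Q$ at its last, and $O$ at the others.

This clause is tree-shaped and has exactly one $p$-atom and one $q$-atom. Its core $K$ is connected and contains both, so it contains the zigzag. Degrees and lengths of directed paths are bounded, so every cone has at most some constant number $c$ of atoms.

For $S\subseteq K$, let $z(S)$ count its zigzag atoms, and let $k(S)$ count the maximal runs of consecutive atoms they form. We claim that
$$z(S)\le c\sqrt{k(S)}\;2^{\sigma_K(S)/2}.$$
This is clear inside a cone. Otherwise take an optimal partition, and put $t=|\partial(S_1,S_2)|$ and $k=k(S)$. We may assume $k\ge1$. Each break in a run contributes a different shared variable, so $k(S_1)+k(S_2)\le k+t\le k2^t$. By induction,
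$$z(S)\le c\Big(\sqrt{k(S_1)}+\sqrt{k(S_2)}\Big)2^{(\sigma_K(S)-1-t)/2}\le c\sqrt{2k2^t}\;2^{(\sigma_K(S)-1-t)/2},$$
which proves the claim. For $S=K$ it gives $\sigma_K(K)\ge2\log_2(m/c)$. ∎

*Proof of Theorem 2.* Splitting off one atom at a time shows that $D_{\mathrm M}(n)=O(n)$ for every M. Lemmas 4 and 5 then give the last row.

Suppose M is unobstructed. Every clause is proper, so each component of a core is itself a clause and a core, and no arc joins two components. It is therefore enough to bound the depth of connected clauses. If $\omega\le1$, Lemma 6 gives finitely many of these up to equivalence, which proves the first row.

If $\omega=2$, Lemma 6 covers the connected clauses by finitely many chains, so antichains have bounded size. In $Z_\ell$, assign each attached tree to an adjacent zigzag atom. This gives $\ell$ blocks of bounded size. An interval of blocks can be halved with one shared variable, at cost 2. Lemma 2 and Theorem 1(a) give $D_{\mathrm M}(n)\le2\log_2n+O(1)$. Lemma 7 gives the matching lower bound, and also shows that the order is infinite. ∎

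## 4 Applications to the Construction of CRMs

### 4.1 Choosing the Modes

**Example 1.** The Trains modes of Srinivasan et al. consist of `has_car(+train,-car)` and tests on a single car. The schema has one type, so bounded depth suffices.

Consider the feature "some car has all of these $k$ properties". Every split costs 2, and a set lies in a cone iff it contains at most one test. The required depth is thus exactly $2\lceil\log_2k\rceil$. Depth 3, the bound in their experiments, suffices for their target of a short closed car. It does not suffice for any three properties, at any width.

**Example 2.** Begin with `atom(+mol,-atom)`, `in_ring(+atom,-ring)` and `carbon(+atom)`, and add tests one at a time.

| Modes | Reason | Depth |
|---|---|---|
| the initial three | unobstructed, $\omega=1$ | $O(1)$ |
| add `aromatic(+ring)` | unobstructed, $\omega=2$ | $2\log_2n+O(1)$ |
| also add `charged(+atom)` | O5, using the three tests | $\Theta(n)$ |

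**Example 3.** Directions matter as well as types. With head type `t`, the modes `u(+t,-a)`, `v(+t,-a)` and `r(+t,+a,-b)` need only bounded depth. Changing the last to `r(+t,-a,-b)` makes `r` a pattern by itself. Then $\omega=2$, and the depth is logarithmic.

### 4.2 Linear Derivations

Call a CRM *linear* if each $\rho_2$-vertex has an input vertex among its predecessors. The RandomCRM procedure of Srinivasan et al. constructs only linear CRMs.

**Corollary 1.** *The depth linear CRMs need to compute all features with at most $n$ body literals is $O(1)$ in the first row of Theorem 2, and $\Theta(n)$ in both other rows.*

*Proof.* Follow the proof of Lemma 2, splitting off one atom at a time. This gives a linear CRM of depth $O(n)$, and the equalities may all be postponed to the end. In the first row there are only finitely many components to derive.

Conversely, a depth-$d$ derivation in a linear CRM unfolds to a tree with at most $d+1$ leaves. Lemma 3(a) then produces an assembly made from at most $d+1$ cones. Repeat the proof of Theorem 1(c) using only such assemblies. It shows that if the CRM computes the feature of a connected core $K$, then $d+1$ cones cover $K$. Lemmas 5 and 7 give $d=\Omega(n)$. ∎

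Thus linear derivations, although complete, are exponentially deeper than necessary in exactly the languages of the second row.

## 5 Related Work

The definitions of M-simple features, the two operators and CRMs are due to Srinivasan et al. (2022), who build on the simple clauses of McCreath and Sharma (1998). Their completeness results give no lower bounds on depth. Connected clauses are close to the independent features of Saha et al. (2012). Kuželka and Železný (2011) construct irreducible tree-like features from blocks. Tree shape is imposed in that work, whereas in Lemma 6 it follows from the modes. Schönherr et al. (2026) and Soeteman et al. (2026) study the logical expressiveness of other neural architectures on relational data.

That a structural measure is minimised on the core is a familiar principle, established for treewidth by Dalmau et al. (2002). Chen and Müller (2013) use cores and width measures to classify the evaluation complexity of classes of conjunctive queries. The instance $U$ in Theorem 1 adapts the device of conjoining all low-rank formulas true in a structure, used for example by Rossman (2008). Here the measure must also account for arbitrarily large simple features of depth zero.

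The closest predecessor of Theorem 2 that we know is due to Eleftheriadis (2023). He shows that the category of graphs over a graph $G$ is algebraically universal iff $G$ contains a cycle, a path with four edges, or a vertex of degree three. He notes that the situation for general relational structures is less clear.

His setting corresponds to a special mode language, with a type and a unary producer for each vertex and an input-only predicate for each edge. Our obstructions then reduce to his. The same encoding works for any finite relational structure, so Theorem 2 classifies the homomorphism order of connected finite structures over it, although it makes no claim about algebraic universality. It also covers links that produce variables and types with several producers, which change the answer (Example 3).

The distance map in Appendix D is the standard retraction onto a shortest path, used also in his Lemma 4.3. Antichains of cycles of prime length, and the replacement of graph edges by gadgets, are classical (Hell and Nešetřil, 2004).

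## 6 Conclusion

The depth a CRM needs for a feature is determined by its core, and the worst-case growth of that depth is determined by a finite test on the modes. Width and training cannot compensate for missing depth.

The lower bounds concern correctness on all finite well-typed instances, with $\rho_2$ renaming its operands apart. A domain with integrity constraints, such as each load belonging to just one car, may need less depth. We have not classified mode languages with such constraints or with equality modes.

## Appendix A: Proof of the Cone Lemma

Let $Z$ be the cone of $z$. If $Z=\{z\}$ and every input of $z$ is $X$, then $Z$ is already simple. Assume otherwise.

Fix an executable ordering of $A$. For each variable $v\ne X$, let $\gamma_v$ be the first atom containing $v$; it contains $v$ only as an output. Take a fresh variable $v^\circ$ for each such $v$. Form a list in four stages.

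1. List the distinct atoms $\gamma_v$ in their original order, replacing each $w\ne X$ by $w^\circ$.
2. If some atom of $A$ outputs $X$, append one copy of it, replacing each $w\ne X$ by $w^\circ$ and the output occurrences of $X$ by a fresh $X^\circ$. Otherwise put $X^\circ=X$.
3. For each $v\ne X$, append $\gamma_v$ with every variable $w\ne v$, including $X$, replaced by $w^\circ$.
4. Append the atoms of $Z$ in order of non-increasing directed distance to $z$.

The list is executable, and erasing the superscripts maps it to $A$. Every atom of $Z$ other than $z$ has an arc to a later atom of $Z$.

An atom can appear twice only if it appears in stage 3 without a fresh variable, and again in stage 4. Its inputs are then all $X$. It has at least one input, so $X^\circ=X$, and no atom of $A$ outputs $X$. No arc enters this atom, and by our assumption it is not $z$. Deleting its second occurrence therefore preserves the properties above.

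Finally, discard all atoms that have no path to $z$ along arcs directed forwards in the list. All of $Z$ remains. Earlier producers of the inputs of a remaining atom also remain. The result is executable and has $z$ as its only sink. ∎

## Appendix B: Proof of the Antichain Lemma

We use two observations.

*Winding.* Suppose that for each prime $k$ we have a connected clause $A_k$ whose incidence graph has exactly one cycle. Suppose some edges are designated, and homomorphisms between these clauses preserve both designation and non-designation. Give a walk weight $+1$ for each designated edge crossed from atom to variable, and $-1$ for each crossed the other way. If the cycle of $A_k$ has weight $\pm k$, all closed walks in $A_k$ have weights divisible by $k$. Then $A_k\to A_l$ implies $l\mid k$, so the clauses form an antichain.

*Paths.* Suppose a homomorphism between tree-shaped proper clauses sends two nodes to two nodes the same distance apart. Then it maps the path between the first pair onto the path between the second, node by node.

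**O1.** Unroll a cycle of $\Sigma$ into a cycle of variables and atoms that goes round it $k$ times. Fill the other free positions with fresh variables, and attach a production at every variable. Designate the edges over one fixed edge of the cycle of $\Sigma$. The winding observation applies.

In the remaining cases $\Sigma$ is a forest, and executability follows from Remark 1(3). In O3–O5, let $T$ be the pattern concerned.

**O2.** Let $O\subseteq P\cap Q$ have at least three types, with predicates $p\in P\setminus Q$ and $q\in Q\setminus P$. Some type $a$ shares a link in $O$ with each of two other types $b,c$.

For a word $w\in\{b,c\}^m$, take variables $x_0,y_1,x_1,\dots,y_m,x_m$, where each $x_i$ has type $a$ and $y_i$ has type $w_i$. Join consecutive variables by an atom of the appropriate link, with fresh variables in its other free positions. Call this body the *spine* of $w$. Attach $P$ at $x_0$, $Q$ at $x_m$, and $O$ at every other variable of the spine.

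The result is tree-shaped, with one $p$-atom and one $q$-atom, at a distance independent of $w$. By the path observation, a homomorphism between two such clauses forces their words to agree. This gives an antichain of size $2^m$.

**O3.** Let $p,q,r$ be options at $a$, where $r$ has a further type $b$ and $q$ has a further type $c$. Use the spines of words with $w_1=b$ and $w_m=c$. Attach $T-B_q$ at $x_0$, $T-B_r$ at $x_m$, and $T-B_p$ at every other variable of the spine.

Only $x_0$ occurs in both a $p$-atom and an $r$-atom. Only $x_m$ occurs in both a $p$-atom and a $q$-atom. Homomorphisms therefore preserve both ends, and the path observation gives an antichain of size $2^{m-2}$.

**O4.** Let $p,q$ be the options at $a$, let $b,c$ be the two other types, and let $r$ be the link shared by $a$ and $b$. Arrange $k$ copies of $T-B_q$ and $k$ copies of $T-B_p$ alternately in a ring. Glue neighbours alternately at their $b$-variables and their $c$-variables.

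Each $a$-variable occurs with exactly one of $p,q$, and homomorphisms preserve which. Designate the edges joining a $b$-variable to an $r$-atom whose $a$-variable occurs with $p$. The path from $c$ to $b$ in $T$ ends with the edge from $r$ to $b$. Hence the ring has weight $\pm k$, and the winding observation applies.

**O5.** The two types of the trunk are joined by a binary link $r$. Two of the options, $p$ and $q$, are at the same type $a$. Call the other type $b$ and the third option $u$. Let $T_a,T_b$ be the components of $T-r$ containing $a,b$.

Take a zigzag of $r$-atoms on $y_0,x_1,y_1,\dots,x_m,y_m$, with each $x_i$ of type $a$. Choose $w\in\{p,q\}^m$ with $w_1=p$ and $w_m=q$. At $x_i$ attach $T_a-B_q$ if $w_i=p$, and $T_a-B_p$ otherwise. Complete the clause as follows.

- If $u$ is at $b$, attach $T_b$ at $y_0$ and $y_m$, and $T_b-B_u$ at the other $y_i$. The ends are the only $b$-variables occurring with $u$. Of the two, only $y_0$ has an $r$-neighbour with $p$, and only $y_m$ has one with $q$.
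- If $u$ is at $a$, attach $T-B_u$ at $y_0$ and $y_m$, and $T_b$ at the other $y_i$. The ends are the only $b$-variables having an $r$-neighbour with both $p$ and $q$. Of the two, only $y_0$ has an $r$-neighbour with both $p$ and $u$, and only $y_m$ has one with both $q$ and $u$.

In either case, homomorphisms preserve both ends. By the path observation they preserve every $x_i$, and hence every letter $w_i$. This gives an antichain of size $2^{m-2}$. ∎

## Appendix C: Proof of the Expander Lemma

**Gadgets.** A connected proper clause without links has at most one variable other than $X$, so there are finitely many up to renaming. In any other connected proper clause $C$, consider the first link atom in an executable ordering. Its free inputs are produced by marks with no free inputs. Let $N$ consist of a copy of this link on distinct variables, together with those marks on its free inputs. Then $N$ is a proper clause and $N\to C$.

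There are finitely many possible $N$. We can therefore fix one $N$ and an antichain $C_1,\dots,C_{10}$ of connected proper clauses, with homomorphisms $N\to C_i$. No $C_i$ maps to $N$, since it would then map to the others. Let $y,y'$ be the variables in two free positions of the link of $N$. Let $\lambda$ bound the number of variables in each $C_i$.

**The construction.** There is an $\varepsilon>0$ such that, for every large even $m$, some simple cubic graph $G$ on $m$ vertices has at least $\varepsilon j$ edges leaving every set of $j\le m/2$ vertices (Bollobás, 1988). Greedily colour $G$ with ten colours so that vertices at distance one or two have different colours.

For each vertex $g$, take a copy $C^g$ of the clause indexed by its colour. Let $x_g$ be the image of $y$ in it. For each edge $gh$, take a *chain* of $4\lambda$ copies of $N$, glued alternately at $y'$ and $y$. Identify the two end copies of $y$ with $x_g$ and $x_h$.

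The resulting clause $F$ is connected and proper, with bounded degrees and $O(m)$ atoms. Let $\pi$ retract it onto its core $K$, which is also connected. Measure distance between variables by the number of atoms on a shortest path. Then
$$\operatorname{dist}(x_g,x_h)=4\lambda\operatorname{dist}_G(g,h).$$

**The core retains the graph.** Let $R_h$ consist of $C^h$ and its three chains. These chains together map to $N$, by sending every copy to the original. Hence $R_h\to C^h$.

The set $\pi(C^g)$ is connected and has at most $\lambda$ variables, so it lies in some $R_h$. It contains an atom of $C^h$, since otherwise $C^g\to N$. Put $g^*=h$. Since $C^g\to R_h\to C^h$, the vertices $g$ and $g^*$ have the same colour. Moreover, $\operatorname{dist}(\pi(x_g),x_{g^*})<2\lambda$.

If $gh$ is an edge, it follows that $\operatorname{dist}(x_{g^*},x_{h^*})<8\lambda$. The vertices $g^*,h^*$ have different colours, so they are adjacent. The three neighbours of $g$ have distinct colours, so they map onto the neighbours of $g^*$. As $G$ is connected, $g\mapsto g^*$ is surjective, and hence an automorphism.

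For each $g$, choose an atom $\alpha_g\in\pi(C^g)\cap C^{g^*}$. For each edge $e=gh$, let $W_e$ be the image under $\pi$ of $C^g$, $C^h$ and their chain. It is a connected subset of $K$, of bounded size, containing $\alpha_g$ and $\alpha_h$. It lies within bounded distance of $x_{g^*}$. Since degrees are bounded, each variable occurs in at most some constant number $c$ of the sets $W_e$.

**Cones are local.** Consecutive link atoms of a chain hold their shared variable in the same position, so no arc joins them. No arc enters a mark of $N$. A directed path starting in $C^h$ therefore stays within $C^h$ and the first link atoms of its chains. These sets are disjoint for different $h$. Each cone thus contains at most one $\alpha_g$, and covering $K$ requires at least $m$ cones.

**The lower bound.** Start with $S=K$. While $S$ contains more than $m/2$ of the $\alpha_g$, it lies in no cone. Partition it optimally, and keep a side containing at least half of its $\alpha_g$. The process ends with a set $S$ containing between $m/4$ and $m/2$ of these atoms.

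Every variable of $\partial(S,K\setminus S)$ was counted in one of the partitions, so $\sigma_K(K)\ge|\partial(S,K\setminus S)|$. By expansion, at least $\varepsilon m/4$ sets $W_e$ meet both $S$ and its complement. Each is connected, and so contains a variable of $\partial(S,K\setminus S)$. Hence $\sigma_K(K)\ge\varepsilon m/(4c)$. ∎

## Appendix D: Proof of the Zigzag Lemma

Let $T$ be the image of $A$ in $\Sigma$. It is a pattern, and $A\to T$. Options below are taken in $T$. A *lift* of a subtree of $T$ is a copy of it in the incidence graph of $A$ that projects identically onto it. If all of $T$ lifts, then $A$ is equivalent to $T$. This accounts for finitely many classes.

A lift always extends from a predicate to an adjacent type. It also extends from a type $a$ to an adjacent predicate that is not an option at $a$, since that predicate produces every $a$-variable of $A$. As $T$ is a tree, extensions never conflict.

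Suppose no two options are disjoint. Pairwise intersecting subtrees of a tree have a common node, so some node lies in every branch. Starting from any preimage of this node, we never have to cross an option from its type. Hence $T$ lifts.

Otherwise choose disjoint options $p,q$ whose trunk has the largest possible number $k$ of types. No option inside $B_p$ points away from the trunk, since it could replace $p$ and increase $k$. Thus every $p$-atom extends to a lift of $B_p$, and likewise for $q$. Call a variable *$p$-marked* if it occurs in a $p$-atom and has the type at which $p$ is an option. Define *$q$-marked* similarly.

**Case $k=1$.** Let $a$ be the type in the trunk. The predicates at $a$ other than $p,q$ are marks. If $p,q$ are marks too, then $A$ has one variable besides $X$, and $A=T$ up to renaming.

Otherwise, say $q$ is a link. There is no third option $u$ at $a$, since the pair $p,u$ would have a larger trunk. A path in $A$ from a $p$-atom to a $q$-atom passes through an $a$-variable occurring with both. From that variable, all of $T$ lifts.

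**Case $k=2$.** The trunk consists of a binary link $r$, its types, and marks. None of these marks is an option, since O5 fails.

Choose a shortest path in $A$ from a $p$-marked variable to a $q$-marked variable. It stays over the trunk. An excursion over $B_p$ would return at a $p$-marked variable, and an excursion over $B_q$ would leave at a $q$-marked variable; either gives a shorter path. The path is therefore a zigzag of $r$-atoms on variables $v_0,\dots,v_\ell$, with $\ell\le|A|$.

If $\ell=0$, then $p,q$ are at the same type $a$. We claim that $v_0$ occurs in an $r$-atom. This is immediate if $r$ is not an option at $a$. Otherwise $p,q$ are marks, since O3 fails. Then $r$ is the only link at $a$, and the claim follows from connectedness. So $T$ lifts from $v_0$.

If $\ell\ge1$, let $Z_\ell$ be this zigzag, with the trunk's marks at all variables of their types, a copy of $B_p$ at $v_0$, and a copy of $B_q$ at $v_\ell$. Lifting gives $Z_\ell\to A$.

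For the converse, let $v$ be a variable over the trunk. Let $d(v)\le\infty$ be its distance, along $r$-atoms, from the set of $p$-marked variables. Send $v$ to $v_{d(v)}$ if $d(v)\le\ell$, and otherwise to whichever of $v_{\ell-1},v_\ell$ has its type. The parity of a finite distance determines the type. The two variables of an $r$-atom thus have distances differing by exactly one, or both infinite, so $r$-atoms are preserved. Every $p$-marked variable goes to $v_0$. Every $q$-marked variable has distance at least $\ell$ and goes to $v_\ell$. Projecting the remaining atoms onto the copies of $B_p$ and $B_q$ gives $A\to Z_\ell$.

If the pair is tight, every variable of its type is $p$-marked or $q$-marked. Minimality then forces $\ell\le2$, giving finitely many classes. If it is not tight, the trunk is a pattern. Then $\omega=2$, and the $Z_\ell$ are executable. The parity of $\ell$ is fixed by the types of $p$ and $q$, and folding the zigzag gives $Z_{\ell+2}\to Z_\ell$.

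**Case $k\ge3$.** Since O2 fails, the pair is tight, at some type $a$. Since O4 fails, the only link at $a$ in the trunk is a binary link $r$, whose other type we call $b$. The producers of $a$ are $p,q$, so $r$ is an option at $a$. Since O3 fails, $p,q$ are marks. No mark $u$ in the trunk is an option, because $p,u$ would be a non-tight pair whose trunk has at least three types. In particular, the only predicates at $a$ are $p,q,r$.

There is a further link $s$ at $b$. If $s$ were an option at $b$, the trunk of $p,q,s$ would have either two types, giving O5, or more, giving O2 through the pair $p,s$. So $s$ is the only producer of $b$. It follows that $s$ is the only further link at $b$, and that $r$ is an option at $b$.

Removing the branch of $r$ at $b$ leaves a pattern with $k-1$ types, contained in both $T-B_p$ and $T-B_q$. Hence $k=3$ and $\omega=2$, and $s$ is binary.

By connectedness, each $a$-variable of $A$ occurs in an $r$-atom. If one occurs with both $p$ and $q$, then $T$ lifts from it. Otherwise each occurs with exactly one of them. Rename its type $a_p$ or $a_q$ accordingly, and rename the predicate of its $r$-atoms $r_p$ or $r_q$.

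The renamed clause projects onto a tree with two branches at $b$, namely $\{r_p,a_p,p\}$ and $\{r_q,a_q,q\}$. The remaining trunk consists of $s$, its two types, and marks that are not options. Every $r_p$-atom or $r_q$-atom extends to a lift of its branch, and every $b$-variable occurs in an $s$-atom. The shortest-path argument of the case $k=2$ therefore applies. It shows that the renamed clause is equivalent to this tree or to a corresponding $Z_\ell$. Forgetting the renaming preserves both homomorphisms.

There are finitely many choices of $T,p,q$, and hence finitely many sequences and exceptional classes. ∎
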